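# The Trade-off between Efficiency and Local Robustness in Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An exponential model of a density ratio can be fitted by (A) separate maximum likelihood, (B) logistic regression, or (C) direct Kullback-Leibler minimization. Kanamori, Suzuki and Sugiyama showed that (A) and (B) are more accurate under a correct model, while (C) withstands misspecification. They suggested that robustness must be paid for in accuracy. We determine this price for pairs in a regular exponential family whose ratio has an atomless distribution. Robustness is measured by the worst asymptotic excess risk under misspecification of order $n^{-1/2}$. We prove a lower bound for all estimators, including those that leave the model, and construct an estimator that matches it in both risks, up to constants depending only on the dimension. For Gaussians at distance $\Delta$, with $n\to\infty$ before $\Delta\to\infty$, the optimal exponents jump. Both risks can have exponential order $e^{3\Delta^2/4}/n$, but any smaller exponent under the correct model forces a worst-case exponent of at least $7/8$.

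**Keywords:** density ratio estimation, model misspecification, constrained risk inequality, improper estimation, asymptotic analysis.

## 1 Introduction

Kanamori, Suzuki and Sugiyama [10] compared the methods (A), (B) and (C) in unnormalized Kullback-Leibler divergence. When both densities belong to the assumed exponential family, accuracy decreases in this order. Under misspecification, only (C) generally converges to the best ratio in the model. Their concluding discussion proposes that a loss under correct specification is the price of robustness, but it gives no lower bound.

Convergence to the best approximation does not itself impose such a price. Suppose we use (A) when its parameter is within $n^{-1/4}$ of that of (C), and use (C) otherwise. Under the usual regularity conditions, this rule has the limit law of (A) under a correct model and the limit of (C) under a wrong one. The conflict lies in departures of order $n^{-1/2}$, which cannot be detected reliably.

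We therefore give an estimator two scores. Its risk under the correct model is $\rho/(2n)$, and its worst excess risk under such departures is $R/(2n)$. For a pair in a regular exponential family with an atomless ratio, we show that the best attainable scores satisfy
$$\rho\ \approx\ \kappa+\int_0^\infty u(t)^2\exp\left(-\frac{R}{\int_0^t u}\right)\mathrm dt,\qquad R\gtrsim\int_0^\infty u^2 .$$
Here $\kappa$ is the efficient constant and $u$ is a weighted tail probability of the ratio. The relation holds up to dimension-dependent factors in $\rho$ and $R$. It yields the jump described in the abstract. It also yields a power law for exponential distributions in a range where (C) has infinite variance.

Balancing risk on a submodel against maximal risk goes back to Hodges and Lehmann [9]. The closest earlier work is that of Bickel [4, 5] and of Armstrong, Kline and Sun [1]. Lumley [12] showed that undetectable misspecification can remove the advantage of an efficient estimator. These works estimate a finite-dimensional parameter, so the maximal risk cannot fall below the variance of the efficient unrestricted estimator, which here is (C).

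A ratio estimator, however, may leave the model. This is known to help in misspecified density estimation [13], and Bach [2, 3] studies ratio estimators of this kind. Alternatives for well-separated distributions have also been proposed [15]. To our knowledge, the trade-off over all ratio estimators has not been determined. Both the jump and the power law occur at values of $R$ below the constant of (C).

## 2 Density Ratio Estimation

In this section, we define the two scores and describe the three methods in a common limit experiment.

### 2.1 Problem Formulation

We observe independent i.i.d. samples of size $n$ from mutually absolutely continuous distributions $P$ and $Q$. An estimator of $r=\mathrm dP/\mathrm dQ$ may return any nonnegative function $\hat r$. Writing $Pg=\int g\,\mathrm dP$, the loss of [10] is
$$\mathrm{UKL}(\hat r)=P\,\psi\big(\log(\hat r/r)\big),\qquad \psi(z)=e^z-1-z .$$

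**Standing assumption.** The distributions $P_0$ and $Q_0$ belong to a minimal exponential family with sufficient statistic $\xi$ and open natural parameter space. The ratio $r_0=\mathrm dP_0/\mathrm dQ_0$ has an atomless distribution under $P_0$.

This covers distinct normal, exponential, gamma or beta distributions. It implies that $|\xi|$ has an exponential moment under $P_0$ and $Q_0$.

Let $V$ be the span of $1$ and the components of $\xi$, and let $k=\dim V$. The ratio model is $\{e^g:g\in V\}$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(P_0)$, and $\Pi$ for the projection onto $V$. Let $\phi=(\phi_1,\dots,\phi_k)^\top$ be the Gram-Schmidt orthonormalization of $(1,\xi)$. Put $s=1+r_0$ and
$$u(t)=P_0\big[|\phi|^2\mathbf 1_{s>t}\big],\qquad U(t)=\int_0^tu=P_0\big[|\phi|^2\min(s,t)\big],$$
$$\Psi(L)=\int_0^\infty u(t)^2e^{-L/U(t)}\,\mathrm dt,\qquad H=\Psi(0)=P_0\big[|\phi|^2U(s)\big].$$
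The function $u$ is continuous and nonincreasing, with $u\le k$ and $tu(t)\le U(t)$.

### 2.2 Measures of Accuracy

Let $\mathcal T$ consist of the pairs $h=(a,b)$ of functions bounded by a multiple of $|\phi|$ and satisfying $P_0a=Q_0b=0$. Define
$$f_h=a-b,\qquad [h,h']=P_0(aa')+Q_0(bb').$$
Each $h$ determines a sequence of sampling distributions
$$\mathrm dP_n\propto e^{a/\sqrt n}\,\mathrm dP_0,\qquad \mathrm dQ_n\propto e^{b/\sqrt n}\,\mathrm dQ_0 .$$
Along this sequence, let
$$\mathrm{Reg}(h)=\limsup_{n\to\infty}\,2n\Big\{\mathbb E\,\mathrm{UKL}(\hat r)-\inf_{g\in V}\mathrm{UKL}(e^g)\Big\}.$$

Both density models are correct on $\mathcal T_{\rm A}=\{h\in\mathcal T:a,b\in V\}$. The ratio model is correct on $\mathcal T_{\rm B}=\{h\in\mathcal T:f_h\in V\}$. Fix either choice $\circ\in\{{\rm A},{\rm B}\}$. The two scores are
$$\rho=\sup_{h\in\mathcal T_\circ}\mathrm{Reg}(h),\qquad R=\sup_{h\in\mathcal T}\mathrm{Reg}(h).$$
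We write $\rho^*(R)$ for the infimum of the first score when the second is at most $R$, and define $R^*(\rho)$ conversely.

### 2.3 Methods (A), (B) and (C)

In the limit experiment we observe a Gaussian process $X(h')$ with mean $[h,h']$ and covariance $[\cdot,\cdot]$. When $|sg|$ is bounded by a multiple of $|\phi|$, define
$$j(g)=(g-P_0g,\ P_0g-r_0g)\in\mathcal T .$$
Direct calculation gives
$$[j(g),h]=\langle g,f_h\rangle,\qquad f_{j(g)}=sg-2P_0g,\qquad [j(g),j(g)]=P_0(sg^2)-2(P_0g)^2. \tag{1}$$

There are $e_1,\dots,e_k\in\mathcal T_\circ$ such that
$$[e_i,h]=\langle\phi_i,f_h\rangle\qquad(h\in\mathcal T_\circ). \tag{2}$$
For (A), they exist because $\mathcal T_{\rm A}$ is finite-dimensional. For (B), take $e=j\big(P_0[\phi\phi^\top/s]^{-1}\phi/s\big)$ componentwise. Put
$$\hat\beta_\circ=X(e),\qquad \kappa=\kappa_\circ=\sum_i[e_i,e_i].$$
If $F_P,F_Q$ are the covariance matrices of $\xi$ under $P_0,Q_0$, and $m=P_0\xi-Q_0\xi$, then
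$$\kappa_{\rm A}=k-1+\operatorname{tr}(F_PF_Q^{-1})+m^\top F_Q^{-1}m,\qquad \kappa_{\rm B}=\operatorname{tr}\big(P_0[\phi\phi^\top/s]^{-1}\big)-2 .$$
These are the efficient constants of maximum likelihood and logistic regression [14], without the final empirical normalization used in [10]. Since $\mathcal T_{\rm A}\subset\mathcal T_{\rm B}$, we have $1\le\kappa_{\rm A}\le\kappa_{\rm B}$.

Applying (C) only on the region $\{s\le t\}$ corresponds to
$$\hat\beta_t=M_t^{-1}X\big(j(\phi\mathbf 1_{s\le t})\big),\qquad M_t=P_0[\phi\phi^\top\mathbf 1_{s\le t}].$$
The method (C) has constant $\kappa_{\rm C}=U(\infty)-2$. When this is finite, (C) corresponds to $t=\infty$.

Put $D_t=\hat\beta_t-\hat\beta_\circ$ and $\Sigma_t=\operatorname{Cov}(D_t)$. The mean of $D_t$ vanishes on $\mathcal T_\circ$, which contains every $e_i$. Hence $D_t$ is independent of $\hat\beta_\circ$.

## 3 Method (D): Pointwise Pretesting of Nested Fits

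In this section, we construct an estimator with one tuning parameter $L>0$.

### 3.1 The Rule in the Limit Experiment

Let $t_0=\inf\{t:u(t)\le1/2\}$, so that $I/2\preceq M_t\preceq I$ for $t\ge t_0$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$\zeta_t(z)=\chi(z^\top M_tz/L)\,z\,\mathbf 1_{U(t)\le L},$$
$$\hat f(x)=\phi(x)^\top\{\hat\beta_t-\zeta_t(D_t)\},\qquad t=t(x)=\max(s(x),t_0). \tag{3}$$

At each $x$, the rule fits (C) on $\{s\le t(x)\}$. If this fit is precise enough and close to the efficient estimate, the rule returns the efficient estimate instead. The nested fits have the same approximation error as the full fit. This is the isometry behind recursive residuals [7] and the Khmaladze transform [11].

### 3.2 The Estimator

The following procedure does not use $P_0$ or $Q_0$. Let $\mathcal X_n=\{|\xi|\le\log^2n\}$, and let $\operatorname{clip}_c$ denote projection onto $[-c,c]$.

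1. Compute maximum likelihood estimates $\tilde P,\tilde Q$ from the first $\lceil n^{3/4}\rceil$ points of each sample. A tilde marks an object computed from this pair in place of $(P_0,Q_0)$.

2. Let $\hat P,\hat Q$ be the empirical distributions of the remaining points. Writing $\tilde e=(\tilde e^P,\tilde e^Q)$, put
$$\hat w_\circ=\hat P\tilde e^P+\hat Q\tilde e^Q,\qquad \hat w_t=\tilde M_t^{-1}(\hat P-\tilde r\hat Q)\big[\tilde\phi\,\mathbf 1_{\tilde s\le t}\mathbf 1_{\mathcal X_n}\big].$$
With $t=\tilde t(x)$, set
$$\log\hat r(x)=\log\tilde r(x)+\operatorname{clip}_{1/\log n}\Big(\tilde\phi(x)^\top\big\{\hat w_t-n^{-1/2}\tilde\zeta_t\big(\sqrt n(\hat w_t-\hat w_\circ)\big)\big\}\Big).$$

3. Using the points of Step 1, minimize the empirical version of $Q[e^g\mathbf 1_{K_n}]-P[g\mathbf 1_{K_n}]$, where $K_n=\{|\xi|\le(\log n)^{1/2}\}$. The minimum is over $g\in V$ whose coefficient vector in the basis $(1,\xi)$ has norm at most $(\log n)^{1/4}$. Call a minimizer $\check g$. Use $\hat r=e^{\check g}$ instead if Step 1 fails, or if the coefficient vectors of $\check g$ and $\log\tilde r$ differ by more than $n^{-1/4}$.

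4. Clip $\log\hat r$ at $\pm\log^3n$, and set $\hat r=1$ outside $\mathcal X_n$.

Step 3 handles fixed misspecification. Step 4 keeps rare events from affecting the expected loss.

## 4 Accuracy Analysis for General Exponential Models

In this section, we bound the trade-off from both sides under the standing assumption. The letter $C$ denotes positive constants depending only on $k$. All proofs are in the appendices.

First, consider any sequence of estimators with $R<\infty$. It may even depend on $(P_0,Q_0)$. Its loss of efficiency is $\varepsilon=\rho-\kappa$, which is nonnegative by Appendix A. A single alternative gives the following bound.

**Lemma 1** *If $U(t)\ge81k\kappa$, then*
$$\varepsilon\ge\frac{R\,u(t)}{8k}\,e^{-9kR/U(t)} .$$

A random alternative accumulates the contributions of all large values of the ratio.

**Lemma 2** *For every $t\ge0$,*
$$\int_t^\infty u^2\le C\{R\,u(t)+\varepsilon\}.$$

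Together, the lemmas give the lower bound.

**Theorem 3** *Every sequence of estimators with $R<\infty$ satisfies*
$$H\le CR,\qquad \Psi(9kR)\le C\big\{\rho-\kappa+\kappa e^{-R/(9\kappa)}\big\}.$$

Next, we show that the same function governs the method (D).

**Theorem 4** *If $H<\infty$ and $L\ge3H$, then the method (D) satisfies*
$$R\le CL,\qquad \rho\le\kappa+C\Psi(L/64).$$
*Moreover, let $(P,Q)$ be any fixed pair for which $P|\xi|<\infty$ and $Qe^g-Pg$ is finite near a unique minimizer $\bar g\in V$. Then $\hat r(x)\to e^{\bar g(x)}$ in probability for every $x$.*

Thus (D) also converges to the best approximation, which is the robustness property of (C) in [10]. Combining the two theorems gives our main conclusion.

**Corollary 5** *No sequence of estimators has $R<H/C$. For every finite $R\ge CH$,*
$$C^{-1}\{\kappa+\Psi(CR)\}\ \le\ \rho^*(R)\ \le\ \kappa+C\Psi(R/C).$$
*If $H<\infty$ and $\kappa_{\rm C}=\infty$, then for all sufficiently large $R$,*
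$$C^{-1}\Psi(CR)\ \le\ \rho^*(R)-\kappa\ \le\ C\Psi(R/C).$$

Finally, when $\kappa_{\rm C}$ is finite, the exponential decay rate of the efficiency loss can be found exactly.

**Theorem 6** *Suppose $\kappa_{\rm C}<\infty$, and let $\sigma^2$ be the largest eigenvalue of $\Sigma_\infty$. Then $\sigma^2>0$ and*
$$\lim_{R\to\infty}\frac1R\log\{\rho^*(R)-\kappa\}=-\frac1{2\sigma^2}.$$

This is the analogue of Bickel's result for a normal mean [4]. The exponent is attained by thresholding between the efficient estimator and (C). The new behavior appears at smaller $R$, or when $\kappa_{\rm C}=\infty$.

## 5 Accuracy Analysis for Gaussian and Exponential Distributions

In this section, we evaluate the trade-off in two examples.

First, let $Q_0=N(0,I_d)$ and $P_0=N((\Delta,0,\dots,0)^\top,I_d)$, with $\xi(x)=x$ and $d$ fixed. Write $T\doteq e^{\mu\Delta^2}$ when $\Delta^{-2}\log T\to\mu$ as $\Delta\to\infty$. Then
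$$\kappa_{\rm A}=2d+\Delta^2,\qquad\kappa_{\rm B}\doteq e^{\Delta^2/8},\qquad\kappa_{\rm C}\doteq e^{\Delta^2}.$$

**Corollary 7** *Fix $\lambda>0$ if $\circ={\rm A}$, or $\lambda>1/8$ if $\circ={\rm B}$. Then*
$$\lim_{\Delta\to\infty}\frac{\log R^*(e^{\lambda\Delta^2})}{\Delta^2}=
\begin{cases}
1,&\lambda\le\frac12,\\[2pt]
1-\frac12\Big(\frac12-\sqrt{\frac34-\lambda}\Big)^2,&\frac12<\lambda<\frac34,\\[4pt]
\frac34,&\lambda>\frac34 .
\end{cases}$$
*For $\lambda<1/2$, more precisely, $R^*(e^{\lambda\Delta^2})\asymp\Delta^2\kappa_{\rm C}$, with constants depending on $d$ and $\lambda$.*

The middle expression tends to $7/8$ as $\lambda\uparrow3/4$. Raising the worst-case exponent from $3/4$ to $7/8$ therefore buys no improvement in the exponent under the correct model. At the other end, once $R$ is a sufficiently large multiple of $\Delta^2\kappa_{\rm C}$, the method (D) achieves $\rho=\kappa+o(1)$.

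Next, let $Q_0$ and $P_0$ be exponential distributions with means $1$ and $v>1$, and let $\xi(x)=x$. Here $\kappa_{\rm C}$ is finite exactly when $v<2$.

**Corollary 8** *For fixed $v$ and either choice of $\circ$, as $R\to\infty$,*
$$\rho^*(R)-\kappa=
\begin{cases}
\exp\{-\Theta(R)\},&1<v<2,\\[2pt]
\exp\{-\Theta(R^{1/4})\},&v=2,\\[2pt]
\Theta\Big(R^{-\frac{3-v}{v-2}}(\log R)^{\frac{2(v-1)}{v-2}}\Big),&2<v<3 .
\end{cases}$$
*For $v\ge3$, every sequence of estimators has $R=\infty$.*

## 6 Conclusions

We have confirmed the price of robustness proposed in [10] in a local form. Under the standing assumption, no fully efficient estimator has a finite worst-case score. The price is governed by one integral of the tail of the ratio. The method (C) can be far from optimal: for well-separated Gaussians, (D) improves both of its scores exponentially.

The scores are asymptotic in $n$, and the bound on $R$ concerns departures of order $n^{-1/2}$. Under fixed misspecification we have proved consistency only. We have not optimized the dependence on $k$.

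## A Reduction to the Limit Experiment

Fix $h$, and write $r_n=\mathrm dP_n/\mathrm dQ_n$. Then $\ell_n=\log(r_n/r_0)$ equals $f_h/\sqrt n$ plus a constant of order $1/n$. For $g\in V$, dominated convergence gives
$$2n\,\mathrm{UKL}(r_0e^{g/\sqrt n})\to\|g-f_h\|^2 .$$
These functions are convex in $g$ and their limit is coercive. Therefore
$$2n\inf_{g\in V}\mathrm{UKL}(e^g)\to\|f_h-\Pi f_h\|^2. \tag{4}$$

Take estimators with $R<\infty$ and a finite-dimensional subspace $\mathcal S\subset\mathcal T$. Put
$$g_n=\sqrt n\,\mathbf 1_{\mathcal X_n}\operatorname{clip}_{n^{-1/4}}\big(\log(\hat r/r_0)\big).$$
On $\mathcal X_n$, we eventually have $|\ell_n|\le n^{-1/4}$, and $\mathrm dP_n/\mathrm dP_0\to1$ uniformly. Clipping moves the argument of $\psi$ towards zero. Hence, with a nonrandom $o(1)$,
$$2n\,\mathrm{UKL}(\hat r)\ge(1-o(1))\|g_n-\sqrt n\,\ell_n\mathbf 1_{\mathcal X_n}\|^2 .$$
Also $\sqrt n\,\ell_n\mathbf 1_{\mathcal X_n}\to f_h$ in $L^2(P_0)$.

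Project $g_n$ onto the finite-dimensional space $V+\{f_h:h\in\mathcal S\}$. The projections are tight under $h=0$. Along a subsequence they converge jointly with the normalized score vector, and thus under every $h\in\mathcal S$ by Le Cam's third lemma.

We now use the representation theorem [16, Theorem 7.10]. It states that in a model differentiable in quadratic mean with nonsingular information, the limit laws of statistics converging under all local parameters are the laws of a randomized statistic in the Gaussian shift experiment. With (4) and the portmanteau theorem, this gives a randomized rule $\hat f$ satisfying
$$\mathbb E_h\|\hat f-f_h\|^2-\|f_h-\Pi f_h\|^2\le\mathrm{Reg}(h)\qquad(h\in\mathcal S). \tag{5}$$

Let $\mathcal E=\operatorname{span}(e_1,\dots,e_k)$. The next lemma adapts the change-of-measure argument for constrained risk inequalities [6, 8] to excess risk.

**Lemma 9** *We have $\varepsilon\ge0$, and hence $\kappa\le R$. Let $\mathcal U\subset\mathcal T$ be a finite-dimensional subspace orthogonal to $\mathcal E$. For each $\varepsilon'>\varepsilon$, there is a randomized rule $\delta$ in the limit experiment on $\mathcal U$ with*
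$$\mathbb E_0\|\delta\|^2\le\varepsilon',\qquad \mathbb E_h\|\delta-f_h\|^2-\|f_h-\Pi f_h\|^2\le R\quad(h\in\mathcal U). \tag{6}$$
*If $h,h'$ are independent draws from a prior on $\mathcal U$ and $\mathbb E\big[\|f_h\|\|f_{h'}\|e^{[h,h']}\big]<\infty$, then*
$$\big(\mathbb E\|\Pi f_h\|^2-R\big)_+^2\le4\varepsilon\,\mathbb E\big[\langle f_h,f_{h'}\rangle e^{[h,h']}\big]. \tag{7}$$

*Proof.* Apply (5) on $\mathcal E\oplus\mathcal U$ at $h_0+h$, where $h_0\sim N(0,\tau I_{\mathcal E})$. Let $f^\tau$ be the posterior mean of $f_{h_0}$ given the observation on $\mathcal E$, and put $\delta=\hat f-f^\tau$. By (2), the total posterior variance of $f_{h_0}$ is $\kappa\tau/(1+\tau)$. Thus
$$\mathbb E\|\hat f-f_{h_0+h}\|^2=\frac{\kappa\tau}{1+\tau}+\mathbb E_h\|\delta-f_h\|^2 .$$
The observation on $\mathcal E$ is independent of that on $\mathcal U$, and its marginal law does not depend on $h$. It can therefore be treated as randomization. Since $h_0\in\mathcal T_\circ$ and $f_{h_0}\in V$, taking $\tau$ large proves $\varepsilon\ge0$ and (6).

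Dropping $\mathbb E_h\|\delta\|^2$ from (6) gives
$$\|\Pi f_h\|^2-R\le2\,\mathbb E_0\langle\delta,\Lambda_hf_h\rangle,$$
where $\Lambda_h$ is the likelihood ratio. Average over the prior and apply the Cauchy-Schwarz inequality, using $\mathbb E_0\Lambda_h\Lambda_{h'}=e^{[h,h']}$. Letting $\varepsilon'\downarrow\varepsilon$ proves (7). ∎

We construct alternatives as follows. For $g$ bounded by a multiple of $|\phi|$, let $h(g)$ be the projection of $j(g/s)$ onto $\mathcal E^\perp$. Put $I(g)=P_0(g^2/s)$. The map $h(\cdot)$ is linear, and
$$[h(g),h(g)]\le I(g),\qquad\|f_{h(g)}-g\|^2\le9\kappa I(g). \tag{8}$$
The first bound follows from (1). For the second, $f_{j(g/s)}$ differs from $g$ by a constant of size at most $2\sqrt{I(g)}$. By (2), removing the component in $\mathcal E$ changes it by at most $\sqrt{\kappa I(g)}$ in norm. Finally, $\kappa\ge1$.

## B Proof of Lemma 1

We may assume $u(t)>0$. Choose $i$ such that $U_i=P_0[\phi_i^2\min(s,t)]$ is at least $U(t)/k$. Then $U_i\ge81\kappa$. Set
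$$g=\frac{3\sqrt R}{U_i}\,\phi_i\min(s,t).$$
We have
$$\langle g,\phi_i\rangle=3\sqrt R,\qquad I(g)\le\frac{9R}{U_i},\qquad\|g\|^2\le\frac{9Rt}{U_i}\le\frac{9kR}{u(t)} .$$
For $h=h(g)$, (8) gives $\|f_h-g\|\le\sqrt R$. Consequently,
$$\|\Pi f_h\|^2\ge4R,\qquad\|f_h\|^2\le\frac{16kR}{u(t)},\qquad[h,h]\le\frac{9kR}{U(t)} .$$
Apply (7) to the point mass at $h$. ∎

## C Proof of Lemma 2

Fix $i$ and put $u_i(t)=P_0[\phi_i^2\mathbf 1_{s>t}]\le1$. For a finite grid $t=\tau_0<\dots<\tau_N$, let
$$S=\sum_{l=1}^N(\tau_l-\tau_{l-1})u_i(\tau_l)^2 .$$
We claim that $S>26Ru_i(t)$ implies $S\le4056\,\varepsilon$. The lemma then follows by taking the supremum over grids and using $u^2\le k\sum_iu_i^2$.

Assume $S>26Ru_i(t)$. Put $\gamma^2=13R/S$ and
$$g_l=\gamma\sqrt{\tau_l-\tau_{l-1}}\;\phi_i\mathbf 1_{s>\tau_l},\qquad g=\sum_lz_lg_l,\qquad z\sim N(0,I_N).$$
Define the matrices $G^0_{ll'}=\langle g_l,g_{l'}\rangle$ and $J^0_{ll'}=P_0(g_lg_{l'}/s)$. Let $w(y)=\sum_l(\tau_l-\tau_{l-1})\mathbf 1_{y>\tau_l}$, so that $w(y)\le y\mathbf 1_{y>t}$. Then
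$$\operatorname{tr}J^0\le\gamma^2u_i(t)\le1/2$$
and
$$\operatorname{tr}(G^0J^0)=\gamma^4\iint\phi_i(x)^2\phi_i(y)^2\,\frac{w(s(x)\wedge s(y))^2}{s(y)}\,\mathrm dP_0(x)\,\mathrm dP_0(y)\le\gamma^4S .$$
The last step bounds the fraction by $w(s(x)\wedge s(y))$, after which the integral equals $S$.

Use the prior $h=h(g)$. By (8) and $\kappa\le R$,
$$\mathbb E\|\Pi f_h\|^2\ge\tfrac12\gamma^2S-9\kappa\operatorname{tr}J^0\ge2R .$$
Let $G$ and $J$ be the Gram matrices of $(f_{h(g_l)})$ and $(h(g_l))$, respectively. By (8), $J\preceq J^0$ and $G\preceq2G^0+18\kappa J^0$. Hence
$$\operatorname{tr}(GJ)\le2\gamma^4S+18\kappa\gamma^4u_i(t)^2\le3\gamma^4S .$$
Gaussian integration, first in $z'$ and then in $z$, gives
$$\mathbb E\big[z^\top Gz'e^{z^\top Jz'}\big]=\frac{\operatorname{tr}\{GJ(I-J^2)^{-1}\}}{\det(I-J^2)^{1/2}}\le2\operatorname{tr}(GJ).$$
The inequality and the integrability required by Lemma 9 both follow from $\operatorname{tr}J\le1/2$. Now (7) yields $R^2\le24\varepsilon\gamma^4S=4056\,\varepsilon R^2/S$, which proves the claim. ∎

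## D Proof of Theorem 3

Split the integral defining $\Psi(9kR)$ into three ranges, and use $\mathrm dU=u\,\mathrm dt$.

- The range $U<81k\kappa$ contributes at most $81k^2\kappa e^{-R/(9\kappa)}$.
- The range $81k\kappa\le U\le81kR$ contributes at most $(8k\varepsilon/R)\,81kR$, by Lemma 1.
- If the range $U>81kR$ is nonempty, choose $t$ with $U(t)=81kR$. Lemma 1 gives $Ru(t)\le C\varepsilon$, so Lemma 2 gives $\int_t^\infty u^2\le C\varepsilon$.

This proves the second inequality. The third item also gives $H\le81k^2R+C\varepsilon$, and $\varepsilon\le R$. ∎

## E Proof of Theorem 4

We first analyze the rule (3). Put $N_t=P_0[s\phi\phi^\top\mathbf 1_{s\le t}]$, so that $\operatorname{tr}N_t\le U(t)$. The vector $M_t^{-1}P_0[\phi\mathbf 1_{s\le t}]$ equals $\iota=(1,0,\dots,0)^\top$. By (1) and independence,
$$\operatorname{Cov}(\hat\beta_t)=M_t^{-1}N_tM_t^{-1}-2\iota\iota^\top,\qquad\Sigma_t=\operatorname{Cov}(\hat\beta_t)-\operatorname{Cov}(\hat\beta_\circ). \tag{9}$$
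Both matrices have trace at most $4U(t)$ for $t\ge t_0$. Since $u\ge1/2$ on $[0,t_0]$, we also have
$$U(t_0)\le2H<L,\qquad P_0\big[|\phi|^2\mathbf 1_{t(x)>t}\big]\le2ku(t). \tag{10}$$

**Correct specification.** For $h\in\mathcal T_\circ$, independence gives
$$\mathbb E\|\hat f-f_h\|^2=\kappa+\mathbb E\big\|\phi^\top\{D_t-\zeta_t(D_t)\}\big\|^2,$$
where $t=t(x)$ inside the norm. Here $D_t$ is centered, so Jensen's inequality gives $\mathbb E\exp\{|D_t|^2/(16U(t))\}\le\sqrt2$. If $U(t)\le L$, then $|D_t-\zeta_t(D_t)|\le|D_t|\mathbf 1_{|D_t|^2\ge L}$. It follows that
$$\mathbb E|D_t-\zeta_t(D_t)|^2\le C\,U(t)e^{-L/(32U(t))}.$$
This also holds when $U(t)>L$, by the trace bound. The derivative of $ye^{-L/(32y)}$ is at most $2e^{-L/(64y)}$. Fubini's theorem and (10) therefore bound the risk by $\kappa+C\Psi(L/64)$.

**Local misspecification.** For arbitrary $f=f_h$, put
$$B_t=P_0[\phi f\mathbf 1_{s\le t}],\qquad\beta_t=M_t^{-1}B_t=\mathbb E\hat\beta_t,\qquad\bar f(x)=\phi(x)^\top\beta_{t(x)} .$$
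Because $s$ is atomless, $B_t$, $M_t$ and $N_t$ are continuous and locally of bounded variation. The chain rule gives
$$\mathrm d(B_t^\top M_t^{-1}B_t)=2\beta_t^\top\mathrm dB_t-\beta_t^\top(\mathrm dM_t)\beta_t .$$
Integrating, and adding the contribution of $\{s\le t_0\}$, gives $2\langle f,\bar f\rangle-\|\bar f\|^2=\|\Pi f\|^2$. Thus $\|f-\bar f\|=\|f-\Pi f\|$.

The residual $f-\bar f$ is orthogonal to $\phi\mathbf 1_{s\le t_0}$, and $\mathrm dB_t-(\mathrm dM_t)\beta_t=M_t\,\mathrm d\beta_t$. With $t_1=\sup\{t:U(t)\le L\}$, we obtain
$$\mathbb E\|\hat f-f\|^2-\|f-\Pi f\|^2=\mathbb E\|\hat f-\bar f\|^2+2\int_{t_0}^{t_1}\mathbb E[\zeta_t(D_t)]^\top M_t\,\mathrm d\beta_t. \tag{11}$$
The first term is at most $C(H+L)$, by (9), (10) and $|\zeta_t|^2\le4L$.

To bound the integral uniformly in $f$, introduce the potential
$$\omega(z,M)=\frac L2\int_0^{z^\top Mz/L}\chi(y)\,\mathrm dy .$$
For $I/2\preceq M\preceq I$, it takes values in $[0,L]$ and is nondecreasing in $M$. Its Hessian in $z$ has operator norm at most $1+4\sup|\chi'|$. On $[t_0,t_1)$, its gradient is $\nabla_z\omega(z,M_t)=M_t\zeta_t(z)$.

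Let $W_t=\mathbb E\,\omega(D_t,M_t)$. The law of $D_t$ is $N(\beta_t-\mathbb E\hat\beta_\circ,\Sigma_t)$. Differentiating in the mean and covariance, and using $\mathrm dM_t\succeq0$, gives
$$\mathrm dW_t\ \ge\ \mathbb E[\zeta_t(D_t)]^\top M_t\,\mathrm d\beta_t+\tfrac12\operatorname{tr}\big(\mathbb E[\nabla_z^2\omega]\,\mathrm d\Sigma_t\big).$$
Singular covariances are handled by adding $\eta I$ and letting $\eta\downarrow0$.

On $[t_0,t_1)$ we have $\operatorname{tr}N_t\le L$ and $M_t^{-1}\preceq2I$, and $\int\operatorname{tr}\mathrm dM_t\le1/2$. By (9), the total variation of $\Sigma_t$ in trace norm is at most $4L+8L$. Since $0\le W_t\le L$, the integral in (11) is at most $CL$. The whole of (11) is therefore at most $CL$.

**Passage to finite samples.** By (4), it suffices to show that for each $h$,
$$2n\,\mathbb E\,\mathrm{UKL}(\hat r)\to\mathbb E_h\|\hat f-f_h\|^2. \tag{12}$$
Constants in this part may depend on $h$, $L$ and $(P_0,Q_0)$.

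By Bernstein's inequality, the parameters of Step 1 are within $n^{-1/3}$ of those of $(P_0,Q_0)$, except with probability $e^{-n^c}$ for some $c>0$. The summands in Step 3 and their first two derivatives are bounded by $n^{o(1)}$. By Hoeffding's inequality, outside a similar event, that criterion has gradient $O(n^{-1/3})$ at $\log r_0$ and Hessian at least $n^{-o(1)}I$ on its domain. Then the coefficients of $\check g$ are within $n^{-1/3+o(1)}$ of those of $\log r_0$, and no replacement occurs.

By Step 4, the loss is always at most $e^{O(\log^3n)}$. The exceptional events thus contribute $o(1/n)$. So does the region $\mathcal X_n^c$, by the exponential moments. We may therefore condition on an arbitrary sequence of pilot parameters within distance $n^{-1/3}$. The clipping in Step 4 is then eventually inactive on $\mathcal X_n$.

For any fixed small $c>0$, Taylor expansion gives
$$\frac{\mathrm dP_n}{\mathrm d\tilde P}=1+a_n'+\frac{a-\tilde Pa}{\sqrt n}+O(n^{-2/3}e^{c|\xi|}),$$
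and similarly for $Q_n$, where $(a_n',b_n')\in\tilde{\mathcal T}_{\rm A}$. Write $a_n'-b_n'=\tilde\phi^\top w_n$. Then $w_n=O(n^{-1/3})$ and
$$\log\tilde r+\tilde\phi^\top w_n=\log r_0+O(n^{-2/3}).$$
By (1) and (2) for the pilot pair, $(a_n',b_n')$ contributes $w_n+o(n^{-1/2})$ to the means of both $\hat w_\circ$ and $\hat w_t$. Hence $\sqrt n(\hat w_\circ-w_n,\hat w_t-w_n)$ has bounded mean, uniformly in $t\ge\tilde t_0$.

Passing to a subsequence, we may assume that $\tilde t_0$ converges to a solution of $u=1/2$. All such solutions give the same rule (3). Fix $x$ and take $t=\tilde t(x)$. The summands defining the two statistics converge almost everywhere, since $s$ is atomless. They have square-integrable envelopes, because $\tilde e=O(|\phi|)$ and because $\tilde r/r_0$, $\mathrm dP_n/\mathrm dP_0$ and $\mathrm dQ_n/\mathrm dQ_0$ tend to one uniformly on $\mathcal X_n$. Lindeberg's theorem and dominated convergence give
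$$\sqrt n(\hat w_\circ-w_n,\hat w_t-w_n)\to(\hat\beta_\circ,\hat\beta_{t(x)})$$
in law and in second moments.

For almost every $x$ we have $U(t(x))\ne L$, so $\tilde\zeta_t\to\zeta_{t(x)}$ locally uniformly. On $\mathcal X_n$, the clipping interval of Step 2 eventually contains $\tilde\phi^\top w_n$, so clipping cannot increase the distance from this value. Consequently,
$$\sqrt n\log\{\hat r(x)/r_n(x)\}\to\hat f(x)-f_h(x)$$
in law and in second moments.

The total variance of $\sqrt n\,\hat w_t$ is $O(U(2t))$, and $U$ is concave. Thus the last second moment is $O\big(|\phi(x)|^2\{1+U(s(x))\}\big)$ uniformly on $\mathcal X_n$. This bound is $P_0$-integrable because $H<\infty$. Finally, $\log(\hat r/r_n)\to0$ uniformly on $\mathcal X_n$, so $\psi(z)=(1+o(1))z^2/2$ there. Dominated convergence proves (12).

**Fixed misspecification.** The convex criterion in Step 3 converges pointwise in probability to $Qe^g-Pg$ near $\bar g$. Hence $\check g\to\bar g$ in probability. Whether or not replacement occurs, $\log\hat r(x)-\check g(x)\to0$ for every $x$. ∎

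## F Proofs of Corollary 5 and Theorem 6

Theorem 3 and $\rho\ge\kappa$ give $\kappa+\Psi(9kR)\le C\rho$. For the upper bounds in Corollary 5, apply Theorem 4 with $L=R/C$. If $U(\infty)=\infty$, the inequality $\Psi(L)\ge e^{-L/U(t)}\int_t^\infty u^2$ shows that $\Psi$ decays more slowly than every exponential. The term $\kappa e^{-R/(9\kappa)}$ is then negligible. This proves Corollary 5.

For Theorem 6, note that $\Sigma_\infty$ is the Gram matrix of the elements $j(\phi_i)-e_i$. If it vanished, (1) would give $sV\subset V$. All powers of $s$ would then lie in $V$, which is impossible for atomless $s$. Thus $\sigma^2>0$.

For the upper bound, use (3) with $t=\infty$ and with $\zeta$ replaced by projection onto the ball of radius $\sqrt L$. This map is bounded and continuous, and $U(\infty)<\infty$, so the proof of (12) applies. The resulting estimator satisfies
$$R\le(\sqrt L+\sqrt{\kappa_{\rm C}})^2,\qquad\rho-\kappa=\mathbb E_0(|D_\infty|-\sqrt L)_+^2=e^{-(1+o(1))L/(2\sigma^2)} .$$

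For the lower bound, the elements $j(\phi_i)-e_i$ lie in the closure of $\mathcal T\cap\mathcal E^\perp$. By (1), we can choose a unit vector $h\in\mathcal T\cap\mathcal E^\perp$ with $\sigma_1^2=\|\Pi f_h\|^2$ arbitrarily close to $\sigma^2$. Fix $\eta>0$ and put $\gamma^2=(1+\eta)R/\sigma_1^2$.

Suppose that $\rho^*(R)-\kappa<e^{-(1+2\eta)\gamma^2/2}$ along a sequence $R\to\infty$. Take $\delta$ from (6) with $\mathbb E_0\|\delta\|^2$ below this bound. Under $\gamma h$, the log likelihood ratio has law $N(\gamma^2/2,\gamma^2)$. Hence
$$\Pr\nolimits_{\gamma h}(\|\delta\|>1)\le e^{(1+\eta)\gamma^2/2}\,\mathbb E_0\|\delta\|^2+\Pr\{N(0,1)>\eta\gamma/2\}\to0 .$$
Now (6) implies
$$R\ge(1-o(1))(\gamma\|f_h\|-1)^2-\gamma^2(\|f_h\|^2-\sigma_1^2)=(1+\eta-o(1))R,$$
a contradiction. Let $\eta\downarrow0$ and $\sigma_1\to\sigma$. ∎

## G Proofs of Corollaries 7 and 8

**Gaussian distributions.** Let $z=x-P_0x$. Then $\phi=(1,z)$ and $r_0=e^{\Delta z_1+\Delta^2/2}$, so
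$$U(\infty)=d+1+(d+1+\Delta^2)e^{\Delta^2}.$$
We have $P_0(1/s)\le P_0r_0^{-1/2}=e^{-\Delta^2/8}$. Restricting to the slab $|z_1+\Delta/2|\le1/\Delta$ bounds the smallest eigenvalue of $P_0[\phi\phi^\top/s]$ below by $e^{-\Delta^2/8}$ divided by a polynomial in $\Delta$. These facts give the stated orders of $\kappa_{\rm B}$ and $\kappa_{\rm C}$.

Substitute $t=1+e^{(1/2+y)\Delta^2}$. Then $u(t)\asymp1$ for $y\le0$, and $u(t)\asymp(1+y\Delta)e^{-y^2\Delta^2/2}$ for $y\ge0$. Integration gives $H\doteq e^{3\Delta^2/4}$ and, for fixed $y\ge0$,
$$U(t)\doteq e^{\{1-(1-y)_+^2/2\}\Delta^2},\qquad\int_t^\infty u^2\doteq e^{\{3/4-(y-1/2)_+^2\}\Delta^2}.$$

Let $L\doteq e^{\mu\Delta^2}$ with $1/2<\mu<1$, and put $y_\mu=1-\sqrt{2(1-\mu)}$. The factor $e^{-L/U(t)}$ is increasing in $y$. It is doubly exponentially small at each fixed $y<y_\mu$ and tends to one at each fixed $y>y_\mu$. Therefore
$$\Psi(L)\doteq e^{\{3/4-(y_\mu-1/2)_+^2\}\Delta^2}.$$
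This exponent equals $3/4$ for $\mu\le7/8$ and then decreases strictly to $1/2$ as $\mu\uparrow1$. Also $\Psi(L)\le He^{-L/U(\infty)}\to0$ when $L\ge\Delta^2U(\infty)$. Inverting these relations with Theorems 3 and 4 proves the limit in Corollary 7 and the upper bound of order $\Delta^2\kappa_{\rm C}$.

At $y=1$, we have $U(t)\ge P_0[|\phi|^2r_0\mathbf 1_{z_1\le\Delta}]\ge U(\infty)/C$. Theorem 3 then gives
$$C\rho\ge e^{(1/2+o(1))\Delta^2}e^{-CR/U(\infty)} .$$
For $\rho\le e^{\lambda\Delta^2}$ with $\lambda<1/2$, this forces $R$ to be at least of order $\Delta^2\kappa_{\rm C}$. ∎

**Exponential distributions.** With $z=x/v$, we have $\phi=(1,z-1)$ and $r_0=e^{(v-1)z}/v$. Thus $u(t)\asymp t^{-1/(v-1)}\log^2t$ as $t\to\infty$. It follows that $U(\infty)<\infty$ exactly when $v<2$, and $H<\infty$ exactly when $v<3$. Theorem 6 settles $v<2$, and Theorem 3 settles $v\ge3$.

For the remaining cases, write
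$$\Psi(L)=\int_0^\infty u(U^{-1}(y))\,e^{-L/y}\,\mathrm dy .$$
If $v=2$, then $U(t)\asymp\log^3t$ and $u(U^{-1}(y))=e^{-\Theta(y^{1/3})}$. Balancing $y^{1/3}$ against $L/y$ gives $\Psi(L)=e^{-\Theta(L^{1/4})}$. If $2<v<3$, then $U(t)\asymp tu(t)$ and
$$u(U^{-1}(y))\asymp y^{-1/(v-2)}(\log y)^{2(v-1)/(v-2)} .$$
Rescaling $y$ by $L$ gives $\Psi(L)\asymp L\,u(U^{-1}(L))$. In both cases, the last part of Corollary 5 completes the proof. ∎
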